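\documentclass{scrartcl}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\bbbr}{\mathbb{R}}
\newcommand{\bbbn}{\mathbb{N}}
\newcommand{\Idx}{\mathcal{I}}
\newcommand{\Net}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newenvironment{proof}{\emph{Proof.}}{\hfill $\Box$\medskip}

\allowdisplaybreaks

\begin{document}

\title{Rank growth in products of $\mathcal{H}^2$-matrices
  and the conformal dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The product of two $\mathcal{H}^2$-matrices has an exact
$\mathcal{H}^2$-representation with a rank that is larger by a constant
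factor.
Exact representations are useful because they can be truncated with
block-relative error control, so it is natural to ask how large they
become for $m$ factors of rank $k$.

We determine the worst-case growth exponent for dyadic cluster trees with
the standard admissibility condition, with indices taken from any compact
set $\Omega\subseteq\bbbr^d$ without isolated points.
For all $k$ above a constant, the largest possible rank is
$k\,m^{\max\{1,Q\}+o(1)}$, where $Q$ is the \emph{conformal Assouad
dimension} of $\Omega$.
Up to constant factors, it is $km^3$ for three-dimensional Lipschitz
domains, $km^2$ for their boundaries, $km\log m$ for an interval and for
the Koch curve, and $km$ for Cantor dust.
The lower bounds are realized by powers of a single permutation matrix on
every sufficiently fine index set, and they persist under approximation
with any block-relative spectral error below one.
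\end{abstract}

\section{Introduction}

Integral operators and solution operators of differential equations couple
every part of a geometry with every other part, and their discretizations
are dense matrices.
The \emph{fast multipole method} \cite{GRRO87} and \emph{hierarchical
matrices} \cite{HA99} make these matrices manageable by treating
interactions between distant subsets as matrices of low rank.

\emph{$\mathcal{H}^2$-matrices} \cite{HAKHSA00,BO10} express all of these
interactions in nested bases.
The number $k$ of basis vectors per cluster, the \emph{rank}, determines
the cost: under the usual assumptions, a matrix of dimension $n$ takes
$\mathcal{O}(nk)$ units of storage.

Two $\mathcal{H}^2$-matrices can be multiplied approximately by projecting
onto given bases \cite{BO06}, by local low-rank updates \cite{BORE14}, or by
constructing new bases during the multiplication \cite{MAJI19,BO23}.
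If the error in each block is to be small compared to that block of the
\emph{result}, it is advisable to truncate only after the exact product has
been formed.
This approach has been developed for hierarchical matrices by D\"olz,
Harbrecht, and Multerer \cite{DOHAMU18} and for $\mathcal{H}^2$-matrices by
B\"orm \cite{BO24}.

The exact product has a price.
The product admissibility lemma \cite[Lemma~6]{BO24} places its low-rank
blocks under a stricter admissibility condition than the one used for the
factors, and the induced bases of \cite[Section~7.8]{BO10}, see also
\cite{BO23}, are larger than the original ones.
In the original block structure, one multiplication can therefore increase
the rank by a constant factor that depends on the admissibility parameter
and the space dimension.

Matrix polynomials and time-stepping schemes involve not two, but $m$
factors.
\emph{How large is the rank of the exact product in this case?}
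Multiplying in pairs gives a bound $km^\alpha$, where $\alpha$ is the binary
logarithm of the constant just mentioned.
For the much simpler block structure of hierarchically semi-separable
matrices \cite{XICHGULI10}, ranks merely add up to $km$.
We are not aware of a sharp result in the literature for the standard
admissibility condition.

The proof of the product admissibility lemma uses only the triangle
inequality, and this suggests a way to improve the bound.
We may measure distances in any metric that has essentially the same
well-separated sets as the original one, and choose the metric in which the
geometry has the lowest dimension.
The infimum of these dimensions is the \emph{conformal Assouad dimension}
$Q$, a variant of an invariant that Pansu \cite{PA89} introduced for the
boundaries of negatively curved spaces, cf.\ \cite{MATY10}.

In this article, we prove that this approach gives the correct exponent.
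We use dyadic cluster trees for finite subsets of a compact set
$\Omega\subseteq\bbbr^d$ without isolated points.
For every $q>\max\{1,Q\}$, factors of ranks $k_1,\ldots,k_m$ have a product
of rank at most
\begin{equation*}
  C \bigl(k_1^{1/q}+\ldots+k_m^{1/q}\bigr)^q,
\end{equation*}
where $C$ depends neither on $m$ nor on the index set
(Theorem~\ref{th:upper}).
For $q<\max\{1,Q\}$, no such estimate holds (Theorem~\ref{th:lower}).
On Lipschitz surfaces, the limiting value $q=2$ is allowed, i.e., it is the
square roots of the ranks that add up.
On fractal sets, which appear, e.g., as screens in scattering problems
\cite{CHHEMOBE21}, the exponent can be irrational, and it can be strictly
smaller than the Hausdorff dimension.
These are worst-case results for the largest rank of a cluster.
Products of particular operators may be far more compressible.

The upper bound uses nested neighbourhoods of a cluster, a device familiar
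from the work of Bebendorf and Hackbusch \cite{BEHA03} on inverses of finite
element matrices.
The main task is the lower bound, where the absence of a better metric has
to be turned into a matrix.
Here we rely on Murugan's characterization \cite{MU23} of $Q$ by
combinatorial moduli, which builds on work of Keith and Laakso
\cite{KELA04} and Carrasco Piaggio \cite{CA13}.
We combine it with a variant of the submultiplicativity argument for these
moduli \cite{BOKL13,CA13} for balls of different sizes, a situation studied
before by Eriksson-Bique \cite{ER23}.
The construction of the matrix borrows the local feature size from mesh
generation \cite{RU95}, the gap property from geometric spanners
\cite{CHDANASO95}, and the idea of repeating a static flow over time from
Ford and Fulkerson \cite{FOFU58}.

Section~\ref{se:h2} fixes the matrix format and describes its rank in terms
of submatrices.
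Section~\ref{se:upper} proves the upper bound.
Section~\ref{se:chains} shows that a large conformal dimension forces the
existence of short chains in arbitrarily graded meshes, and
Section~\ref{se:lower} builds matrices from these chains.
Section~\ref{se:examples} applies the results to a number of geometries.

\section{\texorpdfstring{$\mathcal{H}^2$-matrices}{H2-matrices}}
\label{se:h2}

Throughout this article, $\eta>0$ is fixed and $\Omega\subseteq[0,1)^d$ is
a non-empty compact set without isolated points.
Unless stated otherwise, distances and diameters refer to the maximum norm
$|\cdot|$, and $B(x,r)$ is the open ball in $\bbbr^d$ for this norm.
An \emph{index set} is a finite subset $\Idx\subseteq\Omega$, e.g., the set
of nodes of a mesh.
We make no assumption on the distribution of its points.

%
%
\begin{definition}[Clusters and blocks]
A \emph{cluster} is a half-open dyadic cube $t\subseteq[0,1)^d$ with
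$\hat t:=t\cap\Idx\neq\emptyset$.
Its side length is denoted by $h_t$, and its children are the clusters of
side length $h_t/2$ contained in $t$.
A pair $(t,s)$ of clusters of equal size is \emph{admissible} if
\begin{equation}\label{eq:admissibility}
  \max\{\diam(t),\diam(s)\} \leq 2\eta\dist(t,s).
\end{equation}
The \emph{cluster tree} consists of all clusters down to a level on which
any two distinct indices lie in an admissible pair.
The \emph{block tree} is obtained from the pair of roots by splitting
inadmissible pairs into all pairs of children until this level is reached.
\end{definition}

Children of admissible pairs are admissible, and for every admissible pair
$(t,s)$, the set $\hat t\times\hat s$ is contained in an admissible leaf of
the block tree.

%
%
\begin{definition}[$\mathcal{H}^2$-matrix]
A \emph{cluster basis} of rank $k$ is a family of matrices
$V_t\in\bbbr^{\hat t\times k}$ such that
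$V_t|_{\hat t'\times k}=V_{t'}E_{t'}$ holds for each child $t'$ of $t$ with
some $E_{t'}\in\bbbr^{k\times k}$.
We call $G\in\bbbr^{\Idx\times\Idx}$ an \emph{$\mathcal{H}^2$-matrix of rank
$k$} if there are cluster bases $V$ and $W$ of rank $k$ such that each
admissible leaf $(t,s)$ satisfies $G|_{\hat t\times\hat s}=V_tS_{ts}W_s^*$
with some $S_{ts}\in\bbbr^{k\times k}$.
\end{definition}

Since we are interested in the smallest possible rank, we need a description
that does not refer to particular bases.
The \emph{farfield} $F_t$ of a cluster $t$ is the union of the sets $\hat s$
for all admissible pairs $(t,s)$.
With $c_\eta:=2+1/(2\eta)$, all $x\in\hat t$ and $y\in\Idx$ satisfy
\begin{equation}\label{eq:farfield}
  |x-y|\geq c_\eta h_t
  \quad\Longrightarrow\quad y\in F_t
  \quad\Longrightarrow\quad |x-y|\geq\frac{h_t}{2\eta}.
\end{equation}
We define the \emph{$\mathcal{H}^2$-rank} of $G\in\bbbr^{\Idx\times\Idx}$ by
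\begin{equation*}
  \rk(G) := \max_t\,\max\bigl\{\rank G|_{\hat t\times F_t},
                             \ \rank G^*|_{\hat t\times F_t}\bigr\}.
\end{equation*}
Clusters below the last level of the tree only repeat the submatrices of that
level, so it does not matter whether they are included.
The following fact is standard, cf.\ \cite[Chapter~6]{BO10}.

%
%
\begin{lemma}[Minimal cluster bases]
\label{le:minimal}
$G$ is an $\mathcal{H}^2$-matrix of rank $k$ if and only if $\rk(G)\leq k$.
\end{lemma}
\begin{proof}
If $G$ is an $\mathcal{H}^2$-matrix, every column of $G|_{\hat t\times F_t}$
is the restriction of a column of an admissible leaf belonging to $t$ or an
ancestor of $t$.
Since $V$ is nested, this column lies in the range of $V_t$.
The same argument applies to $G^*$ and $W$.

Conversely, let the $k$ columns of $V_t$ and $W_t$ span the ranges of
$G|_{\hat t\times F_t}$ and $G^*|_{\hat t\times F_t}$, respectively.
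Both families are nested, because $F_t\subseteq F_{t'}$ holds for all children
$t'$ of $t$.
The columns of an admissible leaf $(t,s)$ lie in the range of $V_t$ and its
rows in the range of $W_s$, so it has the form $V_tS_{ts}W_s^*$.
\end{proof}

Clusters with at most $k$ indices impose no condition, so stopping the tree
at a level on which all clusters are this small leads to the same class of
matrices.
The dyadic cubes themselves also play only a minor role, as the next lemma
shows.

%
%
\begin{lemma}[Separated sets]
\label{le:separated}
Let $\lambda>0$, and let $A,A'\subseteq\Idx$ be non-empty and disjoint with
$\diam(A)\leq\lambda\dist(A,A')$.
Every $G\in\bbbr^{\Idx\times\Idx}$ satisfies
\begin{equation*}
  \rank G|_{A\times A'} \leq (2c_\eta\lambda+2)^d \rk(G).
\end{equation*}
\end{lemma}
\begin{proof}
We choose the power of two $h$ with $c_\eta h\leq\dist(A,A')<2c_\eta h$.
The set $A$ meets at most $(2c_\eta\lambda+2)^d$ clusters $t$ of side length
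$h$, and (\ref{eq:farfield}) gives $A'\subseteq F_t$ for each of them.
\end{proof}

In particular, a change of $\eta$ changes $\rk(G)$ by no more than a constant
factor.

\section{Products of \texorpdfstring{$\mathcal{H}^2$-matrices}{H2-matrices}}
\label{se:upper}

We want to bound the rank of $(X_1\cdots X_m)|_{\hat t\times F_t}$.
The plan is to divide the gap between $\hat t$ and $F_t$ into $m$ layers,
one for each factor, and to use Lemma~\ref{le:separated} to bound the rank
of the part of $X_j$ that crosses the $j$-th layer.

%
%
\subsection{Changing the metric}

The layers will be defined by the distance from $\hat t$ in an auxiliary
metric.
Lemma~\ref{le:separated} only involves ratios of distances, so all we have to
ask is that this metric keeps such ratios under control.

%
%
\begin{definition}[Conformal dimension]
\label{de:conformal}
A metric $\vartheta$ on $\Omega$ is \emph{quasisymmetric} if there is a
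homeomorphism $\omega\colon[0,\infty)\to[0,\infty)$ with
\begin{align*}
  \frac{\vartheta(x,y)}{\vartheta(x,z)}
  &\leq \omega\left(\frac{|x-y|}{|x-z|}\right) &
  &\text{ for all } x,y,z\in\Omega,\ x\neq z.
\end{align*}
We call $q>0$ a \emph{covering exponent} of $\Omega$ if there are a
quasisymmetric metric $\vartheta$ and a constant $C$ such that, for all
$0<r\leq R$, every subset of $\vartheta$-diameter at most $R$ can be split
into at most $C(R/r)^q$ sets of $\vartheta$-diameter at most $r$.

The infimum $Q$ of all covering exponents is the \emph{conformal Assouad
dimension} of $\Omega$.
\end{definition}

We have $0\leq Q\leq d$, and every $q>Q$ is a covering exponent.
For a quasisymmetric metric, the constant
$H:=\max\{\omega(2\eta),1/\omega^{-1}(1)\}$ satisfies
\begin{subequations}
\begin{align}
  |x-y|\leq 2\eta|x-z|
  \quad&\Longrightarrow\quad \vartheta(x,y)\leq H\vartheta(x,z),
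  \label{eq:qs_forward}\\
  \vartheta(x,y)\leq\vartheta(x,z)
  \quad&\Longrightarrow\quad |x-y|\leq H|x-z|
  \label{eq:qs_backward}
\end{align}
\end{subequations}
for all $x,y,z\in\Omega$.

%
%
\subsection{Splitting the product}

The algebraic part of the argument is a telescoping sum.

%
%
\begin{lemma}[Layers]
\label{le:layers}
Let $X_1,\ldots,X_m\in\bbbr^{\Idx\times\Idx}$, let $t$ be a cluster, and let
$\hat t\subseteq U_0\subseteq\ldots\subseteq U_m\subseteq\Idx\setminus F_t$.
Then
\begin{equation*}
  \rank (X_1\cdots X_m)|_{\hat t\times F_t}
  \leq \sum_{j=1}^m \rank X_j|_{U_{j-1}\times(\Idx\setminus U_j)}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $P_j$ be the diagonal projection onto the indices in $U_j$, and let
$L_0:=P_0$ and $L_j:=L_{j-1}X_jP_j$.
We have $L_{j-1}X_j=L_j+L_{j-1}P_{j-1}X_j(I-P_j)$, and induction gives
\begin{equation}\label{eq:telescope}
  P_0X_1\cdots X_m
  = L_m + \sum_{j=1}^m L_{j-1}\,P_{j-1}X_j(I-P_j)\,X_{j+1}\cdots X_m.
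\end{equation}
The columns of $L_m$ with indices in $F_t$ vanish, and the rank of the $j$-th
term of the sum is at most that of $P_{j-1}X_j(I-P_j)$.
\end{proof}

%
%
\subsection{Upper bound}

In a general metric, an individual layer may pass through a particularly
crowded part of $\Omega$.
We avoid this problem by averaging over a common shift of all layers.

%
%
\begin{theorem}[Upper bound]
\label{th:upper}
Let $q$ be a covering exponent of $\Omega$.
There is a constant $C$, depending only on $\Omega$, $q$, and $\eta$, such that
for all index sets $\Idx\subseteq\Omega$, all $m\in\bbbn$, and all
$X_1,\ldots,X_m\in\bbbr^{\Idx\times\Idx}$ with $\rk(X_j)\leq k_j$ and
$k_j\geq 1$ we have
\begin{equation*}
  \rk(X_1\cdots X_m) \leq C \begin{cases}
    \bigl(\sum_{j=1}^m k_j^{1/q}\bigr)^q &\text{ if } q>1,\\[1mm]
    \sum_{j=1}^m k_j \log(2k_\Sigma/k_j) &\text{ if } q=1,\\[1mm]
    k_\Sigma &\text{ if } q<1,
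  \end{cases}
\end{equation*}
where $k_\Sigma:=k_1+\ldots+k_m$.
\end{theorem}
\begin{proof}
Let $\vartheta$ be a metric for $q$ as in Definition~\ref{de:conformal}.
We write $C$ for constants depending only on $\vartheta$, $q$, $d$, and $\eta$.
Since the adjoint of the product is a product of the same kind, it suffices to
consider $(X_1\cdots X_m)|_{\hat t\times F_t}$ for a cluster $t$ with
$F_t\neq\emptyset$.

Let $x_0\in\hat t$ and $z_0\in F_t$ minimize $D:=\vartheta(x_0,z_0)>0$.
By (\ref{eq:farfield}), every $y\in\hat t$ satisfies
$|x_0-y|\leq h_t\leq 2\eta|x_0-z_0|$, and (\ref{eq:qs_forward}) implies
$\vartheta(x_0,y)\leq HD$.
We let
\begin{align*}
  u(x) &:= \min\{\vartheta(x,y)\ :\ y\in\hat t\}, &
  U &:= \{x\in\Idx\ :\ u(x)<D\}.
\end{align*}
The function $u$ is $1$-Lipschitz with respect to $\vartheta$.
The set $U$ is disjoint from $F_t$, and its $\vartheta$-diameter is at most
$2(H+1)D$.
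For each $\ell\in\bbbn_0$, we fix a partition $\mathcal{E}_\ell$ of $U$ into
at most $C2^{\ell q}$ sets of $\vartheta$-diameter at most $2^{-\ell-1}D$.

Given weights $\delta_1,\ldots,\delta_m>0$ with sum one, we choose $\tau$
uniformly at random in $(0,D/2)$ and define
\begin{align*}
  a_j &:= \tau+\frac{D}{2}(\delta_1+\ldots+\delta_j), &
  U_j &:= \{x\in\Idx\ :\ u(x)\leq a_j\} &
  &\text{ for } 0\leq j\leq m.
\end{align*}
These sets are contained in $U$ and satisfy the assumptions of
Lemma~\ref{le:layers}.

Let $j\in\{1,\ldots,m\}$.
For $\ell\in\bbbn_0$ and $E\in\mathcal{E}_\ell$, we consider
\begin{equation*}
  A_{\ell,E} := \{x\in E\cap U_{j-1}\ :\
                  2^{-\ell-1}D\leq a_j-u(x)<2^{-\ell}D\}.
\end{equation*}
Every $x\in U_{j-1}$ satisfies $\delta_jD/2\leq a_j-u(x)<D$, so the sets
$A_{\ell,E}$ with $2^\ell<2/\delta_j$ cover $U_{j-1}$.

Assume $A_{\ell,E}\neq\emptyset$.
For $x,y\in A_{\ell,E}$ and $z\in\Idx\setminus U_j$, we have
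\begin{equation*}
  \vartheta(x,y)\leq 2^{-\ell-1}D\leq u(z)-u(x)\leq\vartheta(x,z),
\end{equation*}
and (\ref{eq:qs_backward}) gives $|x-y|\leq H|x-z|$.
Choosing $x$ and $z$ with minimal $|x-z|$ leads to
$\diam(A_{\ell,E})\leq 2H\dist(A_{\ell,E},\Idx\setminus U_j)$.
By Lemma~\ref{le:separated}, the rows in $A_{\ell,E}$ contribute at most
$Ck_j$ to the rank of $X_j|_{U_{j-1}\times(\Idx\setminus U_j)}$.

Since $u$ varies by at most $2^{-\ell-1}D$ on $E$, the set $A_{\ell,E}$ is
empty unless $a_j$ falls into a fixed interval of length $2^{-\ell}D$.
This happens with probability at most $2^{1-\ell}$.
The left-hand side in Lemma~\ref{le:layers} does not depend on $\tau$, so we
can take the expectation and obtain
\begin{equation*}
  \rank (X_1\cdots X_m)|_{\hat t\times F_t}
  \leq C \sum_{j=1}^m k_j
       \sum_{\substack{\ell\in\bbbn_0\\ 2^\ell<2/\delta_j}} 2^{\ell(q-1)}.
\end{equation*}
If $q<1$, the inner sum is bounded by a constant.
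If $q=1$, it is bounded by $C\log(2/\delta_j)$, and we use
$\delta_j:=k_j/k_\Sigma$.
If $q>1$, it is bounded by $C\delta_j^{1-q}$, and we use
$\delta_j:=k_j^{1/q}/S$ with $S:=\sum_j k_j^{1/q}$ to get
$\sum_j k_j\delta_j^{1-q}=S^q$.
\end{proof}

%
%
\begin{remark}[Polynomials]
The bound for $X^m$ also holds for every polynomial of degree at most $m$
in $X$.
Indeed, if we write down (\ref{eq:telescope}) for $X^0,\ldots,X^m$ with the
same sets $U_j$, the $j$-th term always starts with
$L_{j-1}P_{j-1}X(I-P_j)$.
The ranges of these $m$ matrices, restricted to $\hat t$, therefore serve all
powers at once.
\end{remark}

%
%
\begin{remark}[Implementation]
The metric $\vartheta$ appears only in the proof.
The bound refers to the original block tree and to the minimal bases of
Lemma~\ref{le:minimal}, and it also applies to all partial products.
An algorithm that multiplies exactly and discards redundant basis vectors
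after each step stays within the bound without knowing $\vartheta$ or $Q$.
\end{remark}

\section{Short chains}
\label{se:chains}

A simple example suggests how large ranks arise.
On a uniform grid of width about $1/m$ in a cube, the shift by one grid point
has bounded $\mathcal{H}^2$-rank, while its $m$-th power moves about $m^d$
points into the farfield.
The shift follows about $m^{d-1}$ grid lines, and each of them transports
about $m$ points.

In a general set, there are no grid lines, and steps of equal length may be a
poor choice.
We will construct the lines one after the other, forcing each to take small
steps wherever its predecessors have left little room.
This requires a bound for the number of steps that holds for arbitrary local
step sizes.

%
%
\subsection{Combinatorial modulus}

We first state the result from the literature that we need.
Let $r_n:=6^{-n}$, and let $\Net_0\subseteq\Net_1\subseteq\ldots$ be subsets
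of $\Omega$ such that $\Net_n$ is maximal among the sets with pairwise
distances at least $r_n$.
We turn $\Net_n$ into a graph by joining distinct points $v,w$ if
$\Omega\cap B(v,6r_n)\cap B(w,6r_n)\neq\emptyset$.
Its edges are shorter than $12r_n$.

%
%
\begin{definition}[Modulus]
Let $n,\nu\in\bbbn_0$, $x\in\Net_n$, and $q>0$.
A function $\rho\colon\Net_{n+\nu}\to[0,\infty)$ is a \emph{barrier} for
$(x,n)$ if $\sum_{v\in\gamma}\rho(v)\geq 1$ holds for every path $\gamma$ in
$\Net_{n+\nu}$ that starts in $B(x,r_n)$ and ends outside of $B(x,2r_n)$.
We let
\begin{equation*}
  M_q(\nu) := \sup_{n\in\bbbn_0,\ x\in\Net_n}
     \min\Bigl\{ \sum_{v\in\Net_{n+\nu}}\rho(v)^q\ :\
                 \rho\text{ is a barrier for }(x,n) \Bigr\}.
\end{equation*}
\end{definition}

The indicator function of $B(x,r_n)$ is a barrier, so $M_q(\nu)$ is finite.
The main theorem of \cite{MU23} holds for all compact doubling metric spaces.
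For our set $\Omega$ and our choice of the parameters, it reads as follows.

%
%
\begin{theorem}[Murugan]
\label{th:murugan}
We have $Q=\inf\{q>0\ :\ \liminf_{\nu\to\infty}M_q(\nu)=0\}$.
\end{theorem}

%
%
\subsection{Graded meshes}

We describe local step sizes by a function and fix $\sigma:=1/100$.

%
%
\begin{definition}[Mesh functions and chains]
Let $x\in\Omega$ and $r>0$.
A \emph{mesh function} for $B(x,r)$ is a $1$-Lipschitz function
$f\colon\bbbr^d\to(0,r]$, and its \emph{size} is
\begin{equation*}
  \Phi(f) := \int_{B(x,4r)} f(y)^{-d}\,dy.
\end{equation*}
Two points $y,y'$ are \emph{$f$-neighbours} if
$|y-y'|\leq\sigma\max\{f(y),f(y')\}$.
An \emph{$f$-chain} of length $\ell$ is a sequence
$y_0,\ldots,y_\ell\in\Omega\cap B(x,3r)$ with $y_0\in B(x,r)$ and
$y_\ell\notin B(x,2r)$ in which consecutive points are $f$-neighbours.
\end{definition}

We can think of $\Phi(f)$ as the number of cells of a mesh with local width
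$f$.
The constant function $f=r$ has the smallest size, namely $8^d$.

%
%
\begin{lemma}[Short chains]
\label{le:chains}
Let $Q\geq 1$.
There is a constant $C_1$, depending only on $d$, with the following property:
for every $K\geq 8^d$, there is a ball $B(x,r)$ with $x\in\Omega$ such that
every mesh function $f$ for this ball with $\Phi(f)\leq K$ has an $f$-chain of
length at most $C_1\Phi(f)^{1/Q}$.
\end{lemma}
\begin{proof}
We let $C_o:=2\cdot 7^d$, $C_w:=400^dC_o$, and $C_1:=8C_oC_w$, and we assume
that the claim fails for some $K$.
Our goal is to find $q<Q$ with $M_q(\nu)\to 0$.

Let $n\in\bbbn_0$, $x\in\Net_n$, and $r:=r_n$.
By assumption, there is a mesh function $f$ for $B(x,r)$ with
$\Phi(f)\leq K$ such that all $f$-chains are longer than
$\Lambda:=C_1\Phi(f)^{1/Q}$.

\emph{Cells.}
We call a pair $(w,j)$ a cell if
\begin{align*}
  w &\in \Net_j\cap B(x,3r), &
  250\,r_j &\leq f(w)\leq 2000\,r_j.
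\end{align*}
Every $y\in\Omega\cap B(x,5r/2)$ lies in $B(w,r_j)$ for some cell: we choose
$j$ with $300\,r_j\leq f(y)<1800\,r_j$ and then $w\in\Net_j$ with
$|y-w|<r_j$.

For every cell, the ball $B(w,3r_j)$ is contained in $B(x,4r)$, and we have
\begin{align}\label{eq:cell}
  200\,r_j &\leq f(y)\leq 2400\,r_j &
  &\text{ for all } y\in B(w,3r_j).
\end{align}
In particular, any two points of $B(w,r_j)$ are $f$-neighbours.
For a given point $y$, the estimate (\ref{eq:cell}) leaves at most two values
of $j$, and for each of them $B(y,3r_j)$ contains at most $7^d$ points of
$\Net_j$.
Hence $y$ lies in at most $C_o$ of the balls $B(w,3r_j)$.
The integral of $f^{-d}$ over each of these balls is at least $400^{-d}$, so
there are at most $C_w\Phi(f)$ cells.

The levels of the cells are also bounded.
We have $f(y)\leq 2|y-w|$ if $|y-w|\geq f(w)$, and therefore
\begin{equation*}
  K \geq \int_{f(w)\leq|y-w|<r} (2|y-w|)^{-d}\,dy
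    = d\,\ln\frac{r}{f(w)}.
\end{equation*}
This gives $re^{-K/d}/2000\leq r_j\leq r/250$, so all cells satisfy
$1\leq j-n\leq T$ with an integer $T$ depending only on $K$ and $d$.

\emph{A barrier.}
Let $\nu\geq T+2$.
The edges of $\Net_{n+\nu}$ are then shorter than $r_j$ for every cell
$(w,j)$.
For each cell, we choose a barrier
$\rho_{w,j}\colon\Net_{n+\nu}\to[0,\infty)$ for $(w,j)$ with
\begin{equation*}
  \sum_v \rho_{w,j}(v)^q \leq M_q(n+\nu-j).
\end{equation*}
Since a path can be stopped at its first vertex outside of $B(w,2r_j)$, we may
assume that $\rho_{w,j}$ vanishes outside of $B(w,3r_j)$.
We claim that
\begin{equation*}
  \rho := \frac{2}{\Lambda}\sum_{\text{cells }(w,j)}\rho_{w,j}
\end{equation*}
is a barrier for $(x,n)$.

Let $\gamma$ be a path in $\Net_{n+\nu}$ from $B(x,r)$ to the complement of
$B(x,2r)$, stopped at its first vertex in this complement.
All of its vertices lie in $B(x,5r/2)$, so each lies in the ball $B(w,r_j)$ of
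a cell, and (\ref{eq:cell}) shows that $\gamma$ is an $f$-chain.
We take a shortest $f$-chain consisting of vertices of $\gamma$.
It has more than $\Lambda$ points.
Each ball $B(w,r_j)$ contains at most two of them, since we could otherwise
shorten the chain.
Hence $\gamma$ meets $B(w,r_j)$ for at least $\Lambda/2$ cells.

The end points of $\gamma$ are more than $r>4r_j$ apart, so for each of these
cells $\gamma$ also has a vertex outside of $B(w,2r_j)$.
Passing to a subpath, reversed if necessary, gives
$\sum_{v\in\gamma}\rho_{w,j}(v)\geq 1$.
Summing over the cells proves the claim.

\emph{Contraction.}
At most $C_o$ terms in the definition of $\rho$ are non-zero at any vertex.
For $0<q\leq Q$, we find
\begin{align*}
  \sum_v\rho(v)^q
  &\leq \left(\frac{2C_o}{\Lambda}\right)^q C_w\Phi(f)
        \max_{1\leq i\leq T}M_q(\nu-i)\\
  &\leq (4C_w)^{-q}\,C_w\,K^{1-q/Q}\max_{1\leq i\leq T}M_q(\nu-i).
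\end{align*}
The factor in front of the last maximum is independent of $x$, $n$, and $\nu$,
it is continuous in $q$, and it is at most $1/4$ for $q=Q\geq 1$.
There is therefore a $q\in(0,Q)$ with
\begin{align*}
  M_q(\nu) &\leq \frac{1}{2}\max_{1\leq i\leq T}M_q(\nu-i) &
  &\text{ for all } \nu\geq T+2.
\end{align*}
This implies $M_q(\nu)\to 0$ and contradicts Theorem~\ref{th:murugan}.
\end{proof}

The order of the quantifiers is important for the next section: one ball
works for all mesh functions up to size $K$, so we can refine the mesh
repeatedly without moving to another part of $\Omega$.

\section{Products of large rank}
\label{se:lower}

We are going to construct matrices of rank $k$ whose $m$-th powers have ranks
of at least the order of $k\,\psi(m)$, where
\begin{equation*}
  \psi(m) := \begin{cases}
    m^Q &\text{ if } Q>1,\\
    m\log(2m) &\text{ if } Q=1,\\
    m &\text{ if } Q<1.
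  \end{cases}
\end{equation*}

%
%
\subsection{Routes}

The following structure takes the place of the grid lines.

%
%
\begin{definition}[Route system]
\label{de:routes}
A \emph{route} for $B(x,r)$ with $p$ steps is a sequence $z_0,\ldots,z_p$ of
distinct points in $\Omega\cap B(x,3r)$ with $|z_0-x|\leq 5r/4$ and
$|z_p-x|\geq 7r/4$.
For a point $z$ of a route, $e(z)$ denotes the largest distance from $z$ to a
point adjacent to it in the sequence.

A \emph{route system} is a finite family of disjoint routes for the same ball
such that any two distinct points $z,z'$ of its routes satisfy
\begin{equation}\label{eq:gap}
  |z-z'| \geq \frac{1}{10}\min\{e(z),e(z')\}.
\end{equation}
\end{definition}

The condition (\ref{eq:gap}) is a form of the gap property
\cite{CHDANASO95}.
It ensures that only a bounded number of long steps start or end in any
small cluster.

To measure the room left by a finite set $Z$ of points that are already in
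use, we employ the local feature size \cite{RU95}: $f_Z(y)$ is the minimum of
$r$ and the distance from $y$ to the second closest point of $Z$, with
$f_Z:=r$ if $Z$ has fewer than two points.
This is a mesh function for $B(x,r)$.

%
%
\begin{lemma}[Adding a route]
\label{le:adding}
Let $Z\subseteq\Omega$ be finite, let $f:=f_Z$, and assume that there is an
$f$-chain of length at most $\ell$.
Then there is a route $z_0,\ldots,z_p$ disjoint from $Z$ with $p\leq\ell$ such
that the set $Z':=Z\cup\{z_0,\ldots,z_p\}$ satisfies
\begin{align}\label{eq:new_route}
  e(z_i) &\leq 5\sigma f(z_i), &
  \dist(z_i,Z'\setminus\{z_i\}) &\geq \frac{\sigma}{2}f(z_i) &
  &\text{ for } 0\leq i\leq p
\end{align}
and $\Phi(f_{Z'})\leq\Phi(f)+C_2\ell$, where $C_2$ depends only on $d$.
\end{lemma}
\begin{proof}
We may assume that $y_0,\ldots,y_\ell$ is a shortest $f$-chain.
Then $y_i$ and $y_j$ are not $f$-neighbours if $|i-j|\geq 2$.
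No step is longer than $\sigma r$, so we have $\ell\geq 100$.
The values of $f$ at two $f$-neighbours differ by a factor of at most
$(1-\sigma)^{-1}$, and this implies
\begin{align}\label{eq:four_steps}
  |y_i-y_j| &\leq 4\sigma(1-\sigma)^{-4}f(y_i)\leq 5\sigma f(y_i) &
  &\text{ if } |i-j|\leq 4.
\end{align}

We call $y_i$ \emph{blocked} if there is a $z\in Z$ with
$|y_i-z|\leq\sigma f(y_i)/2$.
Assume that $y_i$ and $y_{i+2}$ are blocked by $z$ and $z'$, respectively.
If $z=z'$, they are $f$-neighbours, which we have excluded.
If $z\neq z'$, (\ref{eq:four_steps}) shows that both $z$ and $z'$ lie in
$B(y_i,f(y_i))$, contrary to the definition of $f$.
Hence $y_i$ and $y_{i+2}$ are never both blocked.

Let $z_0,\ldots,z_p$ be the points with even index that are not blocked, in
their original order.
The first has an index of at most $2$ and the last an index of at least
$\ell-3$, so they form a route, and we have $p+1\leq\ell$.
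Consecutive indices differ by at most $4$, and (\ref{eq:four_steps}) gives the
first estimate in (\ref{eq:new_route}).
The second holds because the selected points are neither blocked nor
$f$-neighbours of each other.

To bound the size, we insert the new points one at a time.
Let $Y\supseteq Z$ be the current set, let $z$ be the next point, and let
$a:=f(z)$.
We have $f_Y(y)\leq f(y)\leq a+|y-z|$ for all $y$.
If $f_{Y\cup\{z\}}(y)<f_Y(y)$, the closed ball of radius $f_{Y\cup\{z\}}(y)$
around $y$ contains both $z$ and a point of $Y$, and (\ref{eq:new_route})
yields $f_{Y\cup\{z\}}(y)\geq\max\{|y-z|,\sigma a/4\}$.
Translating by $z$ and scaling by $a$, we obtain
\begin{equation*}
  \Phi(f_{Y\cup\{z\}})-\Phi(f_Y)
  \leq \int_{\bbbr^d}
       \Bigl(\max\{|y|,\sigma/4\}^{-d}-(1+|y|)^{-d}\Bigr)\,dy =: C_2.
\end{equation*}
The integrand is positive, bounded, and of order $|y|^{-d-1}$ at infinity, so
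$C_2$ is finite.
\end{proof}

A short route increases the size of the mesh function only a little, and a
mesh function of small size has a short chain.
We can therefore alternate between Lemmas~\ref{le:chains} and
\ref{le:adding}.

%
%
\begin{lemma}[Many routes]
\label{le:routes}
There is a constant $c_1>0$, depending only on $d$, such that for every
$m\in\bbbn$ there is a route system of at least $c_1\psi(m)/m$ routes with at
most $(m+1)/2$ steps each.
\end{lemma}
\begin{proof}
Two distinct points $x,y\in\Omega$ form a route with one step for the ball
$B(x,|x-y|/2)$.
This settles the case $Q<1$ and, due to $Q\leq d$, any bounded range of $m$.
We may therefore assume $Q\geq 1$ and $m\geq 4\cdot 8^dC_1$, so that
$K:=(m/(2C_1))^Q\geq 2\cdot 8^d$.

We use the ball provided by Lemma~\ref{le:chains} for $K$ and start with
$Z_0:=\emptyset$.
As long as $\Phi_j:=\Phi(f_{Z_j})\leq K$ holds, Lemmas~\ref{le:chains} and
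\ref{le:adding} give a new route with at most $C_1\Phi_j^{1/Q}\leq m/2$ steps,
and we add its points to $Z_j$ to obtain $Z_{j+1}$.
We have
\begin{align*}
  \Phi_0 &= 8^d, &
  \Phi_{j+1} &\leq \Phi_j+C_1C_2\Phi_j^{1/Q}.
\end{align*}
If $Q>1$, we use that each round increases the size by at most $C_2m/2$, so at
least $K/(C_2m)$ rounds are possible.
If $Q=1$, each round increases the size by a factor of at most $1+C_1C_2$, so
at least $\log(K/8^d)/\log(1+C_1C_2)$ rounds are possible.
Both numbers are bounded from below by $c_1\psi(m)/m$ for a suitable $c_1$.

It remains to check (\ref{eq:gap}).
Let $z\neq z'$ be two of the points, where $z'$ has not been added in a later
round than $z$.
With the mesh function $f$ of the round that added $z$, (\ref{eq:new_route})
gives $|z-z'|\geq\sigma f(z)/2\geq e(z)/10$.
\end{proof}

%
%
\subsection{Lower bound}

We now place long queues of indices at both ends of each route and let a
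permutation advance all indices by one position.
Every application of the permutation uses each step of a route once in each
direction, which keeps the rank low, but $m$ applications transfer at least
half of a queue to the other end.

%
%
\begin{theorem}[Lower bound]
\label{th:lower}
There are constants $c>0$ and $k_0\in\bbbn$, depending only on $d$ and $\eta$,
such that for all $m\in\bbbn$ and $k\geq k_0$ there is an $h_0>0$ with the
following property.
For every index set $\Idx\subseteq\Omega$ with
$\max_{y\in\Omega}\dist(y,\Idx)\leq h_0$, there is a permutation matrix
$X\in\bbbr^{\Idx\times\Idx}$ with
\begin{align*}
  \rk(X) &\leq k, &
  \rk(X^m) &\geq c\,k\,\psi(m).
\end{align*}
Moreover, $\rk(G)\geq c\,k\,\psi(m)$ holds for every matrix $G$ that
satisfies, for some $\epsilon<1$,
\begin{align}\label{eq:block_relative}
  \|(X^m-G)|_{\hat t\times\hat s}\|_2
  &\leq \epsilon\,\|X^m|_{\hat t\times\hat s}\|_2 &
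  &\text{ for all admissible leaves } (t,s).
\end{align}
\end{theorem}
\begin{proof}
Let $k_0:=\lceil 6(80\eta+1)^d\rceil$ and
$\kappa:=\lfloor k/k_0\rfloor\geq k/(2k_0)$.
We take the route system of Lemma~\ref{le:routes}, with $J$ routes for a ball
$B(x,r)$.
Let $\Delta$ be the smallest distance between two of its points, and let
\begin{equation*}
  \delta := \min\{\Delta/4,\ \Delta/(8\eta),\ r/8\}.
\end{equation*}
The balls $B(z,\delta)$ around the points of the routes are disjoint.
Each contains infinitely many points of $\Omega$, since there are no isolated
points.
If $h_0$ is small enough, each therefore contains at least $2m\kappa$ indices.

\emph{Construction.}
We order $\Idx$ by a depth-first traversal of the cluster tree, so that every
set $\hat t$ is an interval.
Let $z_0,\ldots,z_p$ be a route.
In each of the balls around $z_0$ and $z_p$, we select $m\kappa$ indices and
divide them into $m$ consecutive groups of $\kappa$ indices.
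In each of the other balls, we select two disjoint groups of $\kappa$ indices.
We arrange the groups in a cycle:
\begin{itemize}
  \item the $m$ groups of $z_0$ in increasing order,
  \item the first groups of $z_1,\ldots,z_{p-1}$,
  \item the $m$ groups of $z_p$ in increasing order, and
  \item the second groups of $z_{p-1},\ldots,z_1$.
\end{itemize}
We do this for all routes.
Let $\pi$ map each group onto its successor in its cycle, preserving the
order, and let it fix all remaining indices.
$X$ is the permutation matrix with ones in the positions $(i,\pi(i))$.

\emph{Rank of $X$.}
Let $t$ be a cluster.
It suffices to count the pairs $(i,\pi(i))$ with one index in $\hat t$ and the
other in $F_t$.
We call a pair with $i\neq\pi(i)$ \emph{internal} if both indices lie in the
same ball $B(z,\delta)$, and \emph{external} otherwise.
Each ball takes part in at most $4\kappa$ external pairs.

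If $h_t\leq\Delta/2$, the cluster meets at most one of the balls.
The internal pairs of this ball shift an ordered list by $\kappa$ positions,
so at most $2\kappa$ of them have exactly one index in the interval $\hat t$.
We count at most $6\kappa$ pairs.

If $h_t>\Delta/2$, the indices of an internal pair are less than
$2\delta\leq h_t/(2\eta)$ apart, so these pairs do not contribute by
(\ref{eq:farfield}).
The indices of an external pair involving $B(z,\delta)$ are at most
$e(z)+2\delta\leq 2e(z)$ apart, so such a pair can only contribute if
$e(z)\geq h_t/(4\eta)$.
By (\ref{eq:gap}), the points $z$ with this property have pairwise distances
of at least $h_t/(40\eta)$.
Those whose balls meet $t$ lie in a cube of side length $2h_t$, so there are
at most $(80\eta+1)^d$ of them, and we count at most $4\kappa(80\eta+1)^d$
pairs.

Together, the two cases give $\rk(X)\leq k_0\kappa\leq k$.

\emph{Rank of $X^m$.}
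In the cycle of a route with $p$ steps, the groups $1,\ldots,m$ belong to
$z_0$ and the groups $m+p,\ldots,2m+p-1$ belong to $z_p$.
Hence $\pi^m$ moves the groups $p,\ldots,m$ from $z_0$ to $z_p$, and due to
$p\leq(m+1)/2$, these are at least $m/2$ groups.
In total, there are at least $J\kappa m/2$ indices $i$ with
\begin{align*}
  i,\pi^m(i) &\in B(x,4r), &
  |i-\pi^m(i)| &\geq r/2-2\delta\geq r/4.
\end{align*}
Let $h$ be the power of two with $c_\eta h\leq r/4<2c_\eta h$.
By (\ref{eq:farfield}), each of the pairs $(i,\pi^m(i))$ lies in an admissible
pair of clusters of side length $h$, and $B(x,4r)$ meets at most
$(64c_\eta+2)^d$ such clusters.
One admissible pair, and consequently one admissible leaf $(t,s)$, therefore
contains at least
\begin{equation*}
  \frac{J\kappa m}{2(64c_\eta+2)^{2d}}
  \geq \frac{c_1}{4k_0(64c_\eta+2)^{2d}}\,k\,\psi(m) =: c\,k\,\psi(m)
\end{equation*}
ones of the permutation matrix $X^m$.

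These ones lie in distinct rows and columns, so
$X^m|_{\hat t\times\hat s}$ has norm one and at least $c\,k\,\psi(m)$ singular
values equal to one.
A perturbation of norm $\epsilon<1$ cannot make any of them vanish.
Hence (\ref{eq:block_relative}) implies
$\rk(G)\geq\rank G|_{\hat t\times\hat s}\geq c\,k\,\psi(m)$, and this includes
the case $G=X^m$.
\end{proof}

%
%
\subsection{Growth exponent}

Let $R(m,k)$ denote the largest value of $\rk(X_1\cdots X_m)$ for all index
sets $\Idx\subseteq\Omega$ and all factors with $\rk(X_j)\leq k$.

%
%
\begin{corollary}[Growth exponent]
\label{co:exponent}
For every $k\geq k_0$, we have
\begin{equation*}
  \lim_{m\to\infty}\frac{\log R(m,k)}{\log m} = \max\{1,Q\}.
\end{equation*}
If $Q<1$, or if $Q$ is itself a covering exponent, the quotient
$R(m,k)/(k\,\psi(m))$ lies between two positive constants for all
$m\in\bbbn$ and $k\geq k_0$.
\end{corollary}
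\begin{proof}
Theorems~\ref{th:upper} and \ref{th:lower} give
$c\,k\,\psi(m)\leq R(m,k)\leq C_q\,k\,m^q$ for every $q>\max\{1,Q\}$, and this
proves the first statement.
For the second, we apply Theorem~\ref{th:upper} with some $q\in(Q,1)$ or with
$q=Q$, respectively.
\end{proof}

One might hope to recover the additive behaviour of hierarchically
semi-separable matrices by a modest change of the format, e.g., by enlarging
the bases by a constant factor in advance.
We can now say exactly when an additive notion of rank exists.

%
%
\begin{corollary}[Additive ranks]
We have $Q<1$ if and only if there is a function $\mu$ on the square matrices
with index sets in $\Omega$ that is bounded from above and below by positive
constant multiples of $\rk$ and satisfies $\mu(XY)\leq\mu(X)+\mu(Y)$.
\end{corollary}
\begin{proof}
If $\mu$ exists, we have $R(m,k)\leq Ckm$, and Theorem~\ref{th:lower} excludes
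$Q\geq 1$.

If $Q<1$, we let $\mu(G)$ be the minimum of $\sum_j\rk(X_j)$ over all
factorizations $G=X_1\cdots X_m$ of any length.
This function is subadditive and bounded by $\rk(G)$.
Factors of $\mathcal{H}^2$-rank zero are diagonal and can be merged with an
adjacent factor without increasing its rank, so Theorem~\ref{th:upper} with
$q<1$ gives $\rk(G)\leq C\mu(G)$.
\end{proof}

\section{Examples}
\label{se:examples}

To apply Corollary~\ref{co:exponent}, we need the conformal dimension of the
geometry and have to know whether it is a covering exponent.
All of the following sets are understood to be scaled into $[0,1)^d$.
Table~\ref{ta:examples} collects the results.

\emph{Curves, surfaces, and volumes.}
Let $\Omega$ be a finite union of bi-Lipschitz images of $[0,1]^a$ with
$a\in\bbbn$.
The original metric shows that $a$ is a covering exponent.
A covering exponent is never smaller than the Hausdorff dimension of the
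corresponding metric, and hence never smaller than the topological dimension,
so we have $Q=a$.
The sphere and the surface of the cube used in the experiments of \cite{BO24}
belong to the case $a=2$.

\emph{The Koch curve.}
The usual parametrization $\varphi\colon[0,1]\to\Omega$ has the property that
$|\varphi(a)-\varphi(b)|$ is comparable to $|a-b|^{\log 3/\log 4}$.
The metric $\vartheta(\varphi(a),\varphi(b)):=|a-b|$ is therefore
quasisymmetric, and $Q=1$ is a covering exponent.
Ranks grow just as they do on a straight line.

\emph{Cantor dust.}
Let $\mathcal{C}$ denote the middle-third Cantor set.
The metric of $\mathcal{C}^d$ is comparable to an ultrametric.
Every positive power of this ultrametric is a quasisymmetric metric, and
large powers give arbitrarily small covering exponents, so we have $Q=0$.

\emph{A Cantor set of lines.}
For $\mathcal{C}\times[0,1]$, the original metric gives the covering exponent
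$1+\log 2/\log 3$, and no quasisymmetric metric gives a smaller one
\cite{PA89,MATY10}.

\emph{The Sierpi\'nski gasket.}
Tyson and Wu \cite{TYWU06} have proven $Q=1$.
Here our results place $R(m,k)$ between multiples of $km\log(2m)$ and
$km^{1+\delta}$ for every $\delta>0$.

%
%
\begin{table}
  \begin{equation*}
    \begin{array}{l|ccl}
      \Omega & \text{Hausdorff dimension} & Q & R(m,k)\\
      \hline
      \text{Lipschitz curve} & 1 & 1 & k\,m\log(2m)\\
      \text{Koch curve} & 1.26\ldots & 1 & k\,m\log(2m)\\
      \text{Sierpi\'nski gasket} & 1.58\ldots & 1 & k\,m^{1+o(1)}\\
      \mathcal{C}\times[0,1] & 1.63\ldots & 1.63\ldots
          & k\,m^{1+\log 2/\log 3}\\
      \mathcal{C}^3 & 1.89\ldots & 0 & k\,m\\
      \text{Lipschitz surface} & 2 & 2 & k\,m^2\\
      \text{Lipschitz volume} & 3 & 3 & k\,m^3
    \end{array}
  \end{equation*}
  \caption{Largest rank of a product of $m$ $\mathcal{H}^2$-matrices of rank
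    $k\geq k_0$, up to constant factors}
  \label{ta:examples}
\end{table}

The table shows that the Hausdorff dimension does not predict the growth:
$\mathcal{C}^3$ has a larger dimension than $\mathcal{C}\times[0,1]$, but its
ranks grow only linearly.
For the Sierpi\'nski carpet, the value of $Q$ is a long-standing open problem
\cite{TY26}.
Since the carpet contains a line segment, we have $Q\geq 1$, and by
Corollary~\ref{co:exponent} this problem is equivalent to finding the growth
exponent for products of $\mathcal{H}^2$-matrices on the carpet.

To summarize, postponing all truncations to the end of a product of $m$
$\mathcal{H}^2$-matrices increases the rank by a factor of at most
$m^{\max\{1,Q\}+o(1)}$, independently of the matrix dimension.
In the worst case, no algorithm with block-relative error control can achieve
a smaller exponent in the same format, since the result itself requires this
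rank.

We have not determined the factor $m^{o(1)}$ in the case that $Q\geq 1$ is not
a covering exponent.
In particular, we do not know whether, for $Q>1$, a bound
$R(m,k)\leq Ckm^Q$ implies that the infimum in
Definition~\ref{de:conformal} is attained.

\begin{thebibliography}{99}

\bibitem{BEHA03}
M.~Bebendorf and W.~Hackbusch.
Existence of $\mathcal{H}$-matrix approximants to the inverse FE-matrix of
elliptic operators with $L^\infty$-coefficients.
\emph{Numer. Math.}, 95:1--28, 2003.

\bibitem{BO06}
S.~B\"orm.
$\mathcal{H}^2$-matrix arithmetics in linear complexity.
\emph{Computing}, 77:1--28, 2006.

\bibitem{BO10}
S.~B\"orm.
\emph{Efficient Numerical Methods for Non-local Operators}.
EMS Tracts in Mathematics 14, 2010.

\bibitem{BO23}
S.~B\"orm.
Adaptive fast multiplication of $\mathcal{H}^2$-matrices.
arXiv:2309.09061, 2023.

\bibitem{BO24}
S.~B\"orm.
Adaptive multiplication of $\mathcal{H}^2$-matrices with block-relative error
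control.
arXiv:2403.01566, 2024.

\bibitem{BORE14}
S.~B\"orm and K.~Reimer.
Efficient arithmetic operations for rank-structured matrices based on
hierarchical low-rank updates.
arXiv:1402.5056, 2014.

\bibitem{BOKL13}
M.~Bourdon and B.~Kleiner.
Combinatorial modulus, the combinatorial Loewner property, and Coxeter groups.
\emph{Groups Geom. Dyn.}, 7:39--107, 2013.

\bibitem{CA13}
M.~Carrasco Piaggio.
On the conformal gauge of a compact metric space.
\emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 46:495--548, 2013.

\bibitem{CHHEMOBE21}
S.~N. Chandler-Wilde, D.~P. Hewett, A.~Moiola, and J.~Besson.
Boundary element methods for acoustic scattering by fractal screens.
\emph{Numer. Math.}, 147:785--837, 2021.

\bibitem{CHDANASO95}
B.~Chandra, G.~Das, G.~Narasimhan, and J.~Soares.
New sparseness results on graph spanners.
\emph{Internat. J. Comput. Geom. Appl.}, 5:125--144, 1995.

\bibitem{DOHAMU18}
J.~D\"olz, H.~Harbrecht, and M.~D. Multerer.
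On the best approximation of the hierarchical matrix product.
arXiv:1805.08998, 2018.

\bibitem{ER23}
S.~Eriksson-Bique.
Equality of different definitions of conformal dimension for quasiself-similar
and CLP spaces.
arXiv:2309.11447, 2023.

\bibitem{FOFU58}
L.~R. Ford and D.~R. Fulkerson.
Constructing maximal dynamic flows from static flows.
\emph{Oper. Res.}, 6:419--433, 1958.

\bibitem{GRRO87}
L.~Greengard and V.~Rokhlin.
A fast algorithm for particle simulations.
\emph{J. Comput. Phys.}, 73:325--348, 1987.

\bibitem{HA99}
W.~Hackbusch.
A sparse matrix arithmetic based on $\mathcal{H}$-matrices. Part~I:
Introduction to $\mathcal{H}$-matrices.
\emph{Computing}, 62:89--108, 1999.

\bibitem{HAKHSA00}
W.~Hackbusch, B.~N. Khoromskij, and S.~A. Sauter.
On $\mathcal{H}^2$-matrices.
In \emph{Lectures on Applied Mathematics}, pages 9--29. Springer, 2000.

\bibitem{KELA04}
S.~Keith and T.~Laakso.
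Conformal Assouad dimension and modulus.
\emph{Geom. Funct. Anal.}, 14:1278--1321, 2004.

\bibitem{MAJI19}
M.~Ma and D.~Jiao.
Accuracy controlled structure-preserving $\mathcal{H}^2$-matrix-matrix product
in linear complexity with change of cluster bases.
arXiv:1908.05218, 2019.

\bibitem{MATY10}
J.~M. Mackay and J.~T. Tyson.
\emph{Conformal Dimension: Theory and Application}.
University Lecture Series 54, AMS, 2010.

\bibitem{MU23}
M.~Murugan.
Conformal Assouad dimension as the critical exponent for combinatorial modulus.
\emph{Ann. Fenn. Math.}, 48, 2023. arXiv:2209.01187.

\bibitem{PA89}
P.~Pansu.
Dimension conforme et sph\`ere \`a l'infini des vari\'et\'es \`a courbure
n\'egative.
\emph{Ann. Acad. Sci. Fenn. Ser. A I Math.}, 14:177--212, 1989.

\bibitem{RU95}
J.~Ruppert.
A Delaunay refinement algorithm for quality 2-dimensional mesh generation.
\emph{J. Algorithms}, 18:548--585, 1995.

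\bibitem{TY26}
J.~T. Tyson.
Quasiconformal and Sobolev distortion of dimension.
arXiv:2603.11217, 2026.

\bibitem{TYWU06}
J.~T. Tyson and J.-M. Wu.
Quasiconformal dimensions of self-similar fractals.
\emph{Rev. Mat. Iberoam.}, 22:205--258, 2006.

\bibitem{XICHGULI10}
J.~Xia, S.~Chandrasekaran, M.~Gu, and X.~S. Li.
Fast algorithms for hierarchically semiseparable matrices.
\emph{Numer. Linear Algebra Appl.}, 17:953--976, 2010.

\end{thebibliography}

\end{document}
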